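\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\To}{\mathtt T_{\rm obs}}
\newcommand{\Td}{\mathtt T_{\rm dec}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}

\title{Prescribed energy decay and weak observability times\\ for waves on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On every compact connected manifold of dimension at least three, every rate between $t^{-1/2}$ and $1/\log t$ that satisfies a monotonicity condition is the optimal decay rate of the damped wave equation for some smooth metric. Optimal means that the upper bound holds and is attained, up to a constant, along a sequence of times. The damping vanishes on a fixed open set containing complete geodesics. The rate is the same for all dampings, smooth or discontinuous, that are comparable to a non-decreasing function of a radial coordinate around this set. The metrics belong to one explicit family $g_\theta$, $0<\theta<1$. In dimension three we determine, for every $\theta$, the time of weak observability, the half-life of the energy and the growth of the resolvent. They coincide up to constants in the values and in the frequency, and are governed by the distance from $k\theta$ to the odd integers. For example, if $\theta=p/q$ in lowest terms, the rate in dimension three is $1/t$ when $p$ is even and $1/\log t$ when $p$ is odd.
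\end{abstract}

{\sl {\bf Subjclass[2020]:} 35B40, 35L05, 58J45, 93B07, 93D20.}

\section{Introduction}

When some geodesics avoid the damped region, smooth damped waves still lose their energy, at a rate that depends on the trapped geodesics. Two basic questions are which rates the geometry can produce, and whether the rate can be read from the time needed to observe the undamped waves.

\medskip

The extreme cases are classical. Geometric control gives exponential decay \cite{BLR}. The rate $1/\log t$ always holds, and it is optimal for certain stable geodesics \cite{Le,Bu}. Between them, consider smooth metrics for which some geodesic is disjoint from the support of the damping. Hyperbolic and degenerate hyperbolic closed geodesics give rates faster than $1/t$ \cite{BC,CSVW}. Flat cylinders of closed geodesics give rates between $1/t$ and $t^{-1/2}$ \cite{BH,AL}, with an exponent that depends on how the damping vanishes \cite{St,Kl,DK}. On the standard two-torus the decay is always $o(t^{-1/2})$ \cite{De}. We know of no example in this class whose optimal rate lies strictly between $t^{-1/2}$ and $1/\log t$. For a class of warped products there is even a gap theorem: the cut-off resolvent is either almost bounded or superpolynomially large \cite{Ch}. Other rates have been obtained by changing the nature of the damping. One can let it vanish to finite order on the trapped set \cite{LL}, or concentrate it at a point of a string, where Diophantine conditions appear \cite{JTZ,AHT}.

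\medskip

Let $(M,g)$ be a smooth compact connected Riemannian manifold, with or without boundary. Let $b\in L^\infty(M)$ be non-negative, and bounded below by a positive constant on some non-empty open set. We consider
\begin{equation}\label{dw}
\partial_t^2u-\Delta u+b\,\partial_tu=0,\qquad u|_{\partial M}=0 .
\end{equation}
The energy space is $H^1_0(M)\times L^2(M)$, or $(H^1(M)/\mathbb C)\times L^2(M)$ if $\partial M=\varnothing$, with $\|(u_0,u_1)\|^2=\|\nabla u_0\|^2+\|u_1\|^2$. Put
\[
\cA(u_0,u_1)=(u_1,\Delta u_0),\qquad \cC(u_0,u_1)=\sqrt b\,u_1,\qquad \cA_d=\cA-\cC^*\cC .
\]
The operator $\cA$ is skew-adjoint with compact resolvent, and $\cA_d$ generates the contraction semigroup $T(t)$ of \eqref{dw}. The decay rate and the growth of the resolvent are
\[
m(t)=\|T(t)\cA_d^{-1}\|,\qquad \cR(\mu)=1+\sup_{|\lambda|\le\mu}\|(i\lambda-\cA_d)^{-1}\| .
\]

Ammari and Triki \cite{AT1,AT} study weak observability inequalities in which the observation time depends on the frequency $\mu(w)=\langle|\cA|w,w\rangle/\|w\|^2$ of the initial state. In \cite{AT} they pass from such an inequality to a decay estimate and back. We name the best times in these two properties.

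\begin{definition}
The \emph{weak observability time} $\To(\mu)$ is the infimum of the $t>0$ such that
\[
\|w\|^2\le4\int_0^t\|\cC e^{s\cA}w\|^2ds\qquad\text{for all }w\in D(\cA)\setminus\{0\}\text{ with }\mu(w)\le\mu .
\]
The \emph{half-life} $\Td(\mu)$ is the infimum of the $t>0$ such that $\|T(t)w\|^2\le\frac12\|w\|^2$ for the same $w$.
\end{definition}

\begin{proposition}\label{general}
The following hold.
\begin{itemize}
\item[(i)] $\|w\|^2-\|T(t)w\|^2\le2\int_0^t\|\cC e^{s\cA}w\|^2ds$ for all $w$ and all $t>0$.
\item[(ii)] $\To(\mu)\le\Td(\mu)\le20\,\cR(100\mu)$ for $\mu\ge1+\|b\|_\infty$.
\item[(iii)] If $0\le b_1\le b$ and $\cR_1$ corresponds to $b_1$, then $\cR\le C\cR_1^2$.
\end{itemize}
\end{proposition}

These are variants of known arguments \cite{Ha,AT,CPSST}, and they are proved in the Appendix. The chain in (ii) cannot be reversed in general. On the square with constant damping on a strip, which is the example of \cite{AT}, the optimal order of $\cR$ is $\mu^{3/2}$ \cite{St}. Yet comparison with a smaller smooth damping \cite{AL} gives $\To(\mu)=O(\mu^{1+\varepsilon})$.

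\medskip

We shall use three published results.
\begin{itemize}
\item[(F1)] $\cA_d$ has no spectrum on $i\R$, and $\cR(\mu)\le Ce^{\kappa\mu}$ for some $\kappa\ge1$ \cite{Le,Bu}. The case of bounded $b$ follows from that of smooth $b$ by Proposition~\ref{general}(iii).
\item[(F2)] Let $P_\lambda=-\Delta-\lambda^2+i\lambda b$. Then $\|(i\lambda-\cA_d)^{-1}\|\le C(1+|\lambda|\,\|P_\lambda^{-1}\|_{L^2\to L^2})$ for large $|\lambda|$ \cite[Lemma 4.6]{AL}.
\item[(F3)] Suppose that $\Psi$ is continuous and that, for large $\mu$, we have $\cR(\mu)\le\Psi(\mu)$ and $\Psi(\mu)/\mu$ is non-decreasing. Then $m(t)=O(1/\Psi^{-1}(t))$. This is a special case of the main theorem of \cite{RSS}.
\end{itemize}

The purpose of this paper is to show that, in dimension at least three, smooth metrics fill the range of rates from $t^{-1/2}$ to $1/\log t$, with dampings that vanish near some complete geodesics. In our three-dimensional examples, weak observability and energy decay are equivalent without loss, even for discontinuous damping.

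The construction places a Landau Hamiltonian exactly inside a Laplace--Beltrami operator. Waves travel along helices whose axes drift towards the damped region. The slowest drift is proportional to the distance from $k\theta$ to the odd integers, where $k$ is the frequency and $\theta$ is a parameter of the metric. A slow drift of trapped waves also occurs on Zoll manifolds \cite{MR}. Our multiplier is the guiding centre coordinate, familiar from the quantum Hall effect \cite{FGW}. To handle rough dampings we adapt the local Bernstein inequality of Donnelly and Fefferman \cite{DF}.

\section{Main results}

Let $d=\dim M\ge3$ and $\TT=\R/2\pi\Z$. The torus $\TT^{d-2}$ embeds in $\R^{d-1}$ as a hypersurface. Hence a coordinate ball in the interior of $M$ contains a copy of
\[
\{(x,y)\in\R^2:\ r<13\}\times\TT_z\times\TT^{d-3}_{z'},\qquad r=\sqrt{x^2+y^2}.
\]
We fix such a copy and put $r=13$ outside it. Let
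\[
h(x)=20+x,\qquad \sigma(x)=\frac1{1-h(x)^{-4}} .
\]
For $0<\theta<1$, let $g_\theta$ be any smooth metric on $M$ such that
\begin{equation}\label{metric}
g_\theta=\theta\,\sigma(x)\,(dx^2+dy^2)+h(x)^4\,(dz+x\,dy)^2+|dz'|^2\qquad\text{on }\{r\le12\}.
\end{equation}
A partition of unity provides such metrics, depending smoothly on $\theta$.

\begin{definition}
A measurable damping $b$ is \emph{admissible} if $C^{-1}b_0\le b\le Cb_0$ for some $C$, where $b_0=\beta(\min(r,11))$ and $\beta:[0,11]\to[0,\infty)$ is non-decreasing, vanishes on $[0,10]$, and satisfies $\beta(11)>0$.
\end{definition}

Examples are the indicator function of $\{r>10\}$, every positive power of the distance to $\{r\le10\}$, and smooth functions that vanish like $e^{-1/(r-10)}$. The function $b$ itself need not have any symmetry or regularity.

\begin{theorem}\label{main}
Let $d\ge3$. Let $\Phi$ be a positive continuous function such that $\Phi(\mu)/\mu^2$ is non-decreasing for large $\mu$ and $\log\Phi(\mu)=O(\mu)$. There is a dense set of $\theta\in(0,1)$ such that the following hold for the metric $g_\theta$ and every admissible damping.
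\begin{itemize}
\item[(i)] The optimal decay rate is $1/\Phi^{-1}(t)$, in the sense that
\[
0<\limsup_{t\to\infty}\ \Phi^{-1}(t)\,\|T(t)\cA_d^{-1}\|<\infty .
\]
\item[(ii)] For some $c,C>0$, the functions $\To$, $\Td$ and $\cR$ are at most $\Phi(C\mu)$ for all large $\mu$, and at least $\Phi(c\mu)$ along a sequence $\mu\to\infty$.
\end{itemize}
\end{theorem}

Thus $t^{-\gamma}$ for every real $0<\gamma\le\frac12$, and $(\log t)^{-\gamma}$ for every $\gamma\ge1$, occur as optimal rates.

In dimension three we can describe the three functions at all large frequencies and for all $\theta$. For integers $k\ge1$ put
\[
\ell_k=\operatorname{dist}\big(k\theta,\{1,3,5,\dots\}\big)\in[0,1],\qquad
\Theta(\mu)=\min\Big(e^\mu,\ \max_{1\le k\le\mu}\frac k{\ell_k}\Big),
\]
with $1/0=\infty$. We write $F\approx G$ if there are $c,C>0$ with $cG(c\mu)\le F(\mu)\le CG(C\mu)$ for all large $\mu$.

\begin{theorem}\label{equiv}
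Let $d=3$ and $0<\theta<1$. For the metric $g_\theta$ and every admissible damping,
\[
\To\approx\Td\approx\cR\approx\Theta .
\]
\end{theorem}

From now on, constants may depend on the metric and on $b$, but not on $\lambda$, $k$, $\mu$ or $t$. We write $D=-i\partial$.

Both theorems rest on one identity. The volume element of \eqref{metric} is $\theta\sigma h^2\,dx\,dy\,dz\,dz'$, so that
\[
\Delta=\frac1{\theta\sigma}\Big(h^{-2}\partial_xh^2\partial_x+(\partial_y-x\partial_z)^2\Big)+h^{-4}\partial_z^2+\Delta_{z'} .
\]
Since $h''=0$, we have $h^{-1}\partial_xh^2\partial_xh^{-1}=\partial_x^2$. Also $h^{-4}=1-1/\sigma$. Therefore, on functions $v(x,y)e^{ikz+ij\cdot z'}$ with $(k,j)\in\Z\times\Z^{d-3}$,
\begin{equation}\label{key}
h(-\Delta)h^{-1}=k^2+|j|^2+\frac1{\theta\sigma(x)}\,(H_k-\theta k^2),\qquad H_k=D_x^2+(D_y-kx)^2 .
\end{equation}
For $k\ne0$, $H_k$ is the Landau Hamiltonian. Its spectrum on $L^2(\R^2)$ is $\{(2n+1)|k|:n\ge0\}$. So the distance from $0$ to the spectrum of $H_k-\theta k^2$ is
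\[
\delta_k=|k|\,\ell_{|k|}.
\]
We also put $\delta_0=1$. The geodesics on which the symbol of $H_k-\theta k^2$ vanishes, with $k\ne0$, project onto circles of radius $\sqrt\theta$ in the $(x,y)$-plane. In particular $\{r<10\}$ contains complete geodesics.

\medskip

We first prove the upper bound.

\begin{proposition}\label{upper}
Let $b$ be admissible, and let
\[
\nu(\lambda)=\min_{(k,j)\in\Z\times\Z^{d-3}}\Big(\big|\lambda^2-k^2-|j|^2\big|+\delta_k\Big).
\]
Then $\|(i\lambda-\cA_d)^{-1}\|\le C\lambda^2/\nu(\lambda)$ for large $|\lambda|$.
\end{proposition}

\begin{proof}
We need the following inequality, which is proved in the Appendix. Its point is that the same weight appears on both sides, although this weight may be discontinuous.

\begin{lemma}\label{bern}
Let $\kappa\ge1$. For large $\lambda$ and all $u\in D(\Delta)$,
\[
\|\sqrt{b_0}\,\nabla u\|\le C\Big(\lambda\|\sqrt{b_0}\,u\|+\lambda^{-1}\|(\Delta+\lambda^2)u\|+e^{-\kappa\lambda}\|u\|\Big).
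\]
\end{lemma}

By complex conjugation we may assume $\lambda>0$. Take $\kappa$ from (F1). If $\nu(\lambda)<e^{-\kappa\lambda}$, then (F1) gives the result, so we assume $\nu(\lambda)\ge e^{-\kappa\lambda}$. Choosing $j=0$ and $k$ nearest to $\lambda$ shows that $\nu(\lambda)\le C\lambda$. Let $P_\lambda u=f$, and set
\[
\cN=\lambda\|f\|\,\|u\|+\|f\|^2+e^{-2\kappa\lambda}\|u\|^2 .
\]

\emph{Step 1: estimates in the damped region.}
The imaginary part of $\langle P_\lambda u,u\rangle$ gives $\lambda\|\sqrt b\,u\|^2\le\|f\|\|u\|$. Since $(\Delta+\lambda^2)u=i\lambda bu-f$, it follows that $\|(\Delta+\lambda^2)u\|^2\le C\cN$. The real part gives $\|u\|_{H^1}\le C(\lambda\|u\|+\|f\|)$. With Lemma~\ref{bern} we obtain
\begin{equation}\label{apriori}
\lambda^2\|\sqrt{b_0}\,u\|^2+\|\sqrt{b_0}\,\nabla u\|^2+\|f\|\,\|u\|_{H^1}\le C\cN .
\end{equation}

Let $\chi=\chi(r)$ be smooth, equal to $1$ on $\{r\le11\}$ and supported in $\{r<12\}$. Put $v=h\chi u$ and $F=\theta\sigma h\chi f$. Define $G$, vanishing where $b_0$ does, by
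\[
\sqrt{b_0}\,G=-\theta\sigma h\big(i\lambda b\chi u+[\Delta,\chi]u\big).
\]
Since $b_0=\beta(11)$ on the support of $\nabla\chi$, \eqref{apriori} gives $\|G\|^2\le C\cN$.

We expand in Fourier series in $(z,z')$, with index $\alpha=(k,j)$, and put $E_\alpha=\lambda^2-k^2-|j|^2$. The function $b_0$ does not depend on $(z,z')$. So \eqref{key} yields
\begin{equation}\label{mode}
(H_k-\theta k^2-\theta E_\alpha\sigma)\,v_\alpha=R_\alpha,\qquad R_\alpha=F_\alpha+\sqrt{b_0}\,G_\alpha .
\end{equation}
Here $v_\alpha\in H^2(\R^2)$ is supported in $\{r<12\}$. Norms of Fourier coefficients are taken in $L^2(dx\,dy)$.

\emph{Step 2: the multiplier.}
The symmetric operator $Q_k=D_x-ky$ commutes with $D_x$ and with $D_y-kx$, hence with $H_k$. Moreover $i[\sigma,Q_k]=-\sigma'$. Pairing \eqref{mode} with $Q_kv_\alpha$ gives
\[
\theta E_\alpha\int\sigma'|v_\alpha|^2\,dx\,dy=2\operatorname{Im}\langle R_\alpha,Q_kv_\alpha\rangle .
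\]
We have $\sigma'\le-c<0$ on $[-12,12]$. The $Q_kv_\alpha$ are the Fourier coefficients of $Qv=(D_x-yD_z)v$, and $|Qv|\le C(|\nabla u|+|u|)$ pointwise. By the Cauchy--Schwarz inequality, Parseval's identity and \eqref{apriori},
\begin{equation}\label{drift}
\sum_\alpha|E_\alpha|\,\|v_\alpha\|^2\le C\big(\|F\|\,\|Qv\|+\|G\|\,\|\sqrt{b_0}\,Qv\|\big)\le C\cN .
\end{equation}

\emph{Step 3: the spectral gap.}
We claim that, for every $\alpha$,
\begin{equation}\label{gap}
\delta_k\|v_\alpha\|^2\le C\big(|E_\alpha|\,\|v_\alpha\|^2+|\langle R_\alpha,v_\alpha\rangle|+\|R_\alpha\|^2\big).
\end{equation}
If $k=0$, this follows from \eqref{mode} and the Poincar\'e inequality $\|v_\alpha\|^2\le C\langle H_0v_\alpha,v_\alpha\rangle$. If $|E_\alpha|>|k|\ge1$, it holds because $\delta_k\le|k|$.

Suppose that $k\ne0$ and $|E_\alpha|\le|k|$. The spectrum of $L=H_k-\theta k^2$ contains a point $\epsilon\delta_k$ with $\epsilon=\pm1$, and all its other points have modulus at least $|k|$. Hence $\epsilon s+2s^2/|k|\ge\delta_k$ for every $s$ in this spectrum. The spectral theorem gives
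\[
\delta_k\|v_\alpha\|^2\le|\langle Lv_\alpha,v_\alpha\rangle|+\frac2{|k|}\|Lv_\alpha\|^2 .
\]
Substituting $Lv_\alpha=\theta E_\alpha\sigma v_\alpha+R_\alpha$ and using $E_\alpha^2/|k|\le|E_\alpha|$ proves \eqref{gap}.

\emph{Step 4: conclusion.}
By \eqref{apriori},
\[
\sum_\alpha\big(|\langle R_\alpha,v_\alpha\rangle|+\|R_\alpha\|^2\big)\le C\big(\|F\|\|v\|+\|G\|\|\sqrt{b_0}\,v\|+\|F\|^2+\|G\|^2\big)\le C\cN .
\]
Together with \eqref{drift} and \eqref{gap}, this gives $\nu(\lambda)\|v\|^2\le C\cN$. On $\{r>11\}$ we use \eqref{apriori} and $\nu(\lambda)\le C\lambda$. Thus $\nu(\lambda)\|u\|^2\le C\cN$. For large $\lambda$ the last term of $\cN$ is absorbed, because $\nu(\lambda)\ge e^{-\kappa\lambda}$. We find
\[
\|u\|\le C\big(\lambda\,\nu(\lambda)^{-1}+\nu(\lambda)^{-1/2}\big)\|f\|\le C\lambda\,\nu(\lambda)^{-1}\|f\|,
\]
and (F2) completes the proof.
\end{proof}

We turn to the opposite direction, and construct waves that remain unobserved for the corresponding time.

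\begin{proposition}\label{lower}
Suppose only that $b$ vanishes on $\{r<10\}$, in addition to the assumptions of the Introduction. There are $c,C>0$ with the following property. For every large integer $k$ there is $w_k\in D(\cA)$ with $\|w_k\|=1$, $\|\cA w_k\|\le Ck$ and
\begin{equation}\label{unobs}
\int_0^{t_k}\|\cC e^{t\cA}w_k\|^2dt\le e^{-k/50},\qquad t_k=\min\Big(\frac{ck}{\ell_k},\,e^{k/100}\Big).
\end{equation}
Consequently
\begin{equation}\label{lowerb}
\To(Ck)\ge t_k,\qquad m(t_k)\ge c/k .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a holomorphic family of eigenfunctions.}
On $L^2(\R_s)$ let
\[
A=k^{-1}(D_s^2+k^2s^2)-\theta k .
\]
Its eigenvalues are $2n+1-\theta k$, $n\ge0$, and they are simple. Choose one, $a$, with $|a|=\ell_k$, and a normalized eigenfunction $\phi$. For $X\in\mathbb C$ with $|X|<2$, put
\[
V_X(s)=\mathbf 1_{\{|s|\le3\}}\,h(s+X)^{-4},\qquad B_X=(1-V_X)A,\qquad D(B_X)=D(A).
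\]
Then $\|V_X\|_\infty\le15^{-4}$. On the circle $|\zeta-a|=1$ we have $\|(A-\zeta)^{-1}\|\le1$ and $\|A(A-\zeta)^{-1}\|\le3$. So
\[
B_X-\zeta=\big(1-V_XA(A-\zeta)^{-1}\big)(A-\zeta)
\]
is inverted there by a Neumann series. The Riesz projector $\Pi_X$ of $B_X$ for this circle is within $10^{-3}$ of the orthogonal projector onto $\phi$, and therefore has rank one.

Put $\phi_X=\Pi_X\phi$. This is a holomorphic function of $X$ with values in $D(A)$. It satisfies $\|\phi_X-\phi\|\le10^{-3}$ and, for some number $e(X)$,
\begin{equation}\label{eig}
A\phi_X=e(X)\,(1-V_X)^{-1}\phi_X .
\end{equation}
Pairing with $\phi$ gives $a\langle\phi_X,\phi\rangle=e(X)\langle(1-V_X)^{-1}\phi_X,\phi\rangle$. Hence $e$ is holomorphic and $|e(X)|\le2\ell_k$. Pairing with $\phi_X$ shows that $e(X)$ is real for real $X$, and that $\|\phi_X'\|\le Ck$.

For large $k$ define
\[
\lambda(X)=\big(k^2+k\,e(X)/\theta\big)^{1/2}.
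\]
This function is holomorphic, real for real $X$, and $|\lambda(X)-k|\le C\ell_k$. Cauchy's estimate for its derivative gives
\begin{equation}\label{imlam}
|\operatorname{Im}\lambda(X)|\le C_0\,\ell_k\,|\operatorname{Im}X|,\qquad|X|\le1 .
\end{equation}

\emph{Step 2: pointwise bounds.}
Equation \eqref{eig} reads
\[
\phi_X''=k^2W_X\phi_X,\qquad W_X(s)=s^2-\theta-\frac{e(X)}{k(1-V_X(s))}.
\]
For large $k$ and $|s|\ge3/2$ we have $\operatorname{Re}W_X\ge1$, so $(|\phi_X|^2)''\ge2k^2|\phi_X|^2$. Also $\|\phi_X\|_\infty\le Ck^{1/2}$, and $\phi_X$ tends to $0$ at infinity. The maximum principle gives $|\phi_X(s)|\le Ck^{1/2}e^{-k(|s|-3/2)/2}$ for $|s|\ge3/2$. Integrating the equation from infinity bounds $\phi_X'$, and we obtain
\begin{equation}\label{agmon}
\|\phi_X\|_{H^1(|s|\ge7/4)}\le Ck^2e^{-k/8}.
\end{equation}

The restriction of $W_X$ to $(-3,3)$ extends holomorphically to $|\operatorname{Re}s|<3$, $|\operatorname{Im}s|<1$, with $|W_X|\le16$. The Cauchy data of $\phi_X$ at $s=0$ are holomorphic in $X$. So $\phi_X(s)$ extends to this rectangle, holomorphically in $(X,s)$. On $(-3,3)$ we have $k|\phi_X|+|\phi_X'|\le Ck^2$. Gronwall's inequality for $(4k\phi_X,\phi_X')$ along vertical segments gives, on the rectangle,
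\begin{equation}\label{growth}
k|\phi_X(s)|+|\phi_X'(s)|\le Ck^2e^{4k|\operatorname{Im}s|}.
\end{equation}

\emph{Step 3: the wave packet.}
For $(x,y)\in\R^2$ let
\[
v(t,x,y)=\int_{-1/4}^{1/4}e^{-kX^2/2}\,e^{ikXy+it\lambda(X)}\,\phi_X(x-X)\,dX .
\]
By \eqref{key} and \eqref{eig}, the function $h^{-1}v\,e^{ikz}$ solves the undamped wave equation exactly in $\{|x|<5/2,\ r<12\}$. Plancherel's theorem in $y$ gives
\begin{equation}\label{norm}
\|v(t)\|_{L^2(\R^2)}^2=\frac{2\pi}k\int_{-1/4}^{1/4}e^{-kX^2}\|\phi_X\|^2dX\asymp k^{-3/2}.
\end{equation}
Let $K=[-2,2]\times[-6,6]$. We claim that
\begin{equation}\label{loc}
\|v(t)\|_{H^1(\R^2\setminus K)}\le Ck^3e^{-k/32}\qquad\text{whenever }C_0\,\ell_k\,|t|\le k .
\end{equation}
On $\{|x|\ge2\}$ this follows from Plancherel's theorem and \eqref{agmon}.

Let $|x|\le2$ and $|y|\ge6$. Replace the segment of integration by the half circle $X=X_1+iX_2$, $|X|=1/4$, $X_2y\ge0$. By \eqref{imlam} and \eqref{growth}, the integrand and its first derivatives in $(x,y)$ are bounded there by
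\[
Ck^2\exp\Big(k\big(-\tfrac12X_1^2+\tfrac12X_2^2-(|y|-5)|X_2|\big)\Big)\le Ck^2e^{-k/32}\,e^{-k(|y|-6)|X_2|},
\]
where we used $X_2^2\le|X_2|$. Integration over the half circle gives
\[
|v|+|\nabla v|\le\frac{Ck^2e^{-k/32}}{|y|-5},
\]
which proves \eqref{loc}.

\emph{Step 4: passage to $M$.}
Choose $\chi_1\in C_c^\infty\big((-\frac52,\frac52)\times(-7,7)\big)$ equal to $1$ near $K$. Put
\[
\tilde u=h^{-1}\chi_1v\,e^{ikz},\qquad \tilde w=(\tilde u,\partial_t\tilde u).
\]
These functions are supported in $\{r<10\}$, so $\cC\tilde w(t)=0$. For the times in \eqref{loc} we have $\|(\partial_t^2-\Delta)\tilde u\|\le Ck^4e^{-k/32}$. Duhamel's formula then gives
\[
\|\cC e^{t\cA}\tilde w(0)\|\le C\|e^{t\cA}\tilde w(0)-\tilde w(t)\|\le C|t|\,k^4e^{-k/32}.
\]
By \eqref{norm}, $\|\tilde w(0)\|\ge c\|\partial_z\tilde u(0)\|\ge ck^{1/4}$. The computation \eqref{norm}, with $|\lambda(X)|+\|\phi_X'\|\le Ck$, also gives $\|\partial_t\tilde w(0)\|\le Ck^{5/4}$. Hence $\|\cA\tilde w(0)\|\le Ck^{5/4}$.

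Set $w_k=\tilde w(0)/\|\tilde w(0)\|$ and take $c\le1/C_0$ in the definition of $t_k$. The integral in \eqref{unobs} is at most $Ct_k^3k^8e^{-k/16}$, which is less than $e^{-k/50}$ for large $k$.

Since $\mu(w_k)\le\|\cA w_k\|\le Ck$, the first inequality in \eqref{lowerb} follows. Proposition~\ref{general}(i) gives $\|T(t_k)w_k\|\ge1/2$, while $\|\cA_dw_k\|\le Ck$. This proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The conclusions are unchanged if $\Phi(\mu)$ is replaced by $\Phi(\varepsilon\mu)$. So we may assume $\Phi(\mu)\le e^{\mu/100}$ for large $\mu$. Note also that $\Phi(\Lambda\mu)\ge\Lambda^2\Phi(\mu)$ for $\Lambda\ge1$ and large $\mu$. Constant factors can therefore be moved into the argument of $\Phi$.

We define $\theta=[0;a_1,a_2,\dots]$ by its continued fraction, with convergents $p_n/q_n$. Choose any sufficiently long initial string of partial quotients, and continue with
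\[
a_{n+1}=\big\lceil\Phi(q_n)/q_n^2\big\rceil .
\]
The numbers obtained in this way are dense in $(0,1)$. We recall from \cite{Kh} that
\begin{equation}\label{cf}
\frac1{(a_{n+1}+2)q_n}<|q_n\theta-p_n|<\frac1{a_{n+1}q_n},\qquad
\operatorname{dist}(k\theta,\Z)\ge|q_n\theta-p_n|\quad(1\le k<q_{n+1}).
\end{equation}
Since $\Phi(\mu)/\mu^2$ is bounded below, $|q_n\theta-p_n|\asymp q_n/\Phi(q_n)$.

For large $n$ and $q_n\le k<q_{n+1}$ we get $\ell_k\ge cq_n/\Phi(q_n)\ge ck/\Phi(k)$. Moreover $\delta_k>0$ for every $k$, because $\theta$ is irrational. By the monotonicity of $\Phi(\mu)/\mu^2$, it follows that $\delta_k\ge c\lambda^2/\Phi(2\lambda)$ for large $\lambda$ and all $|k|\le2\lambda$. For $|k|>2\lambda$ we have $|\lambda^2-k^2-|j|^2|\ge1$. Thus
\[
\nu(\lambda)\ge c\lambda^2/\Phi(2\lambda),
\]
and Proposition~\ref{upper} gives $\cR(\mu)\le\Phi(C\mu)$. The upper bounds in (i) and (ii) follow from (F3) and Proposition~\ref{general}(ii).

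Consecutive numerators $p_n$ and $p_{n+1}$ are coprime, so at least one of them is odd. If $p_n$ is odd and $k=q_n$ is large, then $\ell_k\le|q_n\theta-p_n|\le Ck/\Phi(k)$. Hence $t_k\ge\Phi(ck)$. By \eqref{lowerb},
\[
\Phi^{-1}(t_k)\,m(t_k)\ge c,\qquad \To(Ck)\ge\Phi(ck)
\]
for infinitely many $k$. With Proposition~\ref{general}(ii), these are the required lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
Let $\lambda$ be large and let $k$ be an integer nearest to it. If $|k'|\ne k$, then $|\lambda^2-k'^2|\ge\lambda/2$. As $d=3$, there is no index $j$, and we get $\nu(\lambda)\ge\lambda\ell_k/2$. Proposition~\ref{upper} and (F1) give $\cR(\mu)\le C\Theta(C\mu)$.

Conversely, let $k\le\mu$ maximize $k/\ell_k$. Choose an odd integer $n$ with $\mu\le nk\le3\mu$. A product of odd integers is odd, so $\ell_{nk}\le n\ell_k$. For large $\mu$, \eqref{lowerb} applied to $nk$ gives
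\[
\To(3C\mu)\ge\min\big(ck/\ell_k,\ e^{\mu/100}\big)\ge c\,\Theta(\mu/100).
\]
Proposition~\ref{general}(ii) closes the chain of inequalities.
\end{proof}

\begin{remark}
Let $\theta$ be as in Theorem~\ref{main}. Let $b\ge0$ be any bounded damping that vanishes on $\{r<10\}$ and is bounded below by a positive constant on $\{r\ge11\}$. The lower bounds remain valid, by Proposition~\ref{lower}. Since $b$ dominates an admissible damping, Proposition~\ref{general}(iii) gives $\cR(\mu)\le\Phi(C\mu)^2$. For $\Phi(\mu)=\exp(\mu^{1/\gamma})$ the square only changes $C$. So the rate $(\log t)^{-\gamma}$, $\gamma\ge1$, is optimal for all these dampings.
\end{remark}

\section{Application to waves in dimension three}

We now read off the decay rate for particular values of $\theta$. The bounds in this section are two-sided and hold for all large $t$.

\begin{theorem}\label{three}
Let $d=3$, let the metric be $g_\theta$, and let the damping be admissible.
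\begin{itemize}
\item[(i)] If $\theta=p/q$ in lowest terms and $p$ is even, then $m(t)\asymp1/t$.
\item[(ii)] If $\theta=p/q$ in lowest terms and $p$ is odd, then $m(t)\asymp1/\log t$.
\item[(iii)] If $\theta$ is irrational with bounded partial quotients, then $m(t)\asymp t^{-1/2}$.
\item[(iv)] For almost every $\theta$, $m(t)=t^{-1/2+o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case the upper bound follows from a bound for $\Theta$, by Theorem~\ref{equiv} and (F3). The lower bound follows from \eqref{lowerb}, since $m$ is non-increasing.

(i) Here $q$ is odd, so $kp-(2n+1)q$ is odd and $1/q\le\ell_k\le1$. Thus $\Theta(\mu)\le q\mu$, and $m(ck)\ge c/k$ for all large $k$.

(ii) We always have $\Theta(\mu)\le e^\mu$. If $k$ is a large odd multiple of $q$, then $\ell_k=0$ and $m(e^{k/100})\ge c/k$.

(iii) By \eqref{cf}, $\ell_k\ge c/k$, so $\Theta(\mu)\le C\mu^2$. If $k$ is a large denominator of a convergent with odd numerator, then $\ell_k\le1/k$ and $m(ck^2)\ge c/k$. At least one of any two consecutive convergents is of this kind. Hence successive such denominators have bounded ratios.

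(iv) By the Borel--Cantelli lemma, for almost every $\theta$ and every $\varepsilon>0$ we have $\operatorname{dist}(k\theta,\Z)\ge c_\varepsilon k^{-1-\varepsilon}$. Then $\Theta(\mu)\le C_\varepsilon\mu^{2+\varepsilon}$, and \eqref{cf} gives $q_{n+1}=q_n^{1+o(1)}$. We conclude as in (iii).
\end{proof}

For instance, let $b$ be the indicator function of $\{r>10\}$. Then the rate is $1/t$ for $\theta=2/3$, it is $t^{-1/2}$ for $\theta=1/\sqrt2$, and it is $1/\log t$ for $\theta=1/3$. Each of these behaviours, and each rate of Theorem~\ref{main}, occurs on a dense set of parameters in one smooth family of metrics with a fixed damping.

Our construction needs three dimensions, and says nothing about surfaces. It also leaves open whether every rate in Theorem~\ref{main} can be attained at all large times, and not only along a sequence.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{bern}]
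Put $F=(\Delta+\lambda^2)u$ and $\omega_R=\{r>R\}\subset M$. For $0<s<\beta(11)$, the set $\{b_0>s\}$ agrees up to a null set with some $\omega_R$, $10\le R\le11$. It is therefore enough to prove, uniformly for these $R$,
\begin{equation}\label{bernR}
\|\nabla u\|_{L^2(\omega_R)}\le C\big(\lambda\|u\|_{L^2(\omega_R)}+\lambda^{-1}\|F\|+e^{-\kappa\lambda}\|u\|\big).
\end{equation}
The lemma follows by squaring and integrating in $s$.

If $0\le\eta\le1$ and $|\nabla\eta|\le C\lambda$, pairing $F$ with $\eta^2u$ gives the Caccioppoli inequality
\begin{equation}\label{cacc}
\|\eta\nabla u\|\le C\big(\lambda\|u\|_{L^2(\operatorname{supp}\eta)}+\lambda^{-1}\|F\|\big).
\end{equation}
So it remains to estimate $u$ in the layer $\Gamma=\{R-1/\lambda<r<R\}$.

\emph{A Carleman estimate.}
We repeat the usual computation, keeping the antisymmetric term. Let $\varphi=e^{\gamma r}$ on the collar $\{8\le r\le23/2\}$, where $dr\ne0$. Let $\gamma\ge1$ and $\tau\ge\lambda\ge1$. Write
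\[
e^{\tau\varphi}(\Delta+\lambda^2)e^{-\tau\varphi}=S+J,\qquad S=\Delta+\tau^2|\nabla\varphi|^2+\lambda^2,\qquad J=-\tau(2\nabla\varphi\cdot\nabla+\Delta\varphi).
\]
For $v\in H^2$ supported in the collar, integration by parts gives
\[
2\operatorname{Re}\langle Sv,Jv\rangle=\int4\tau\,\nabla^2\varphi(\nabla v,\nabla\bar v)+\big(4\tau^3\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\tau\Delta^2\varphi\big)|v|^2 .
\]
We have $\nabla^2\varphi=\gamma\varphi\,(\gamma\,dr\otimes dr+\nabla^2r)$. For large $\gamma$, the right side is thus at least
\[
c\gamma^4\tau^3\int\varphi^3|v|^2-C\gamma\tau\int\varphi|\nabla v|^2-C_\gamma\tau\|v\|^2,
\]
where $c$ and $C$ do not depend on $\gamma$. Pairing $Sv$ with $\varphi v$ gives
\[
\int\varphi|\nabla v|^2\le\|Sv\|\,\|\varphi v\|+C\gamma^2\tau^2\int\varphi^3|v|^2 .
\]
Hence
\[
2\operatorname{Re}\langle Sv,Jv\rangle\ge(c\gamma^4-C\gamma^3)\tau^3\int\varphi^3|v|^2-\|Sv\|^2-C_\gamma\tau^2\|v\|^2 .
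\]
Fix $\gamma$ large. For large $\tau$ we obtain $\|Jv\|^2+\tau^3\|v\|^2\le\|(S+J)v\|^2$, and therefore
\begin{equation}\label{carl}
\tau\,\|\nabla r\cdot\nabla v\|\le C\|(S+J)v\| .
\end{equation}

\emph{Estimate in the layer.}
Take $\tau=\kappa\lambda$. Choose $\zeta(r)$ supported in $[8,R+2/\lambda]$ and equal to $1$ on $[9,R+1/\lambda]$. We require it to be independent of $\lambda$ on $[8,9]$, with $|\zeta'|\le C\lambda$ and $|\zeta''|\le C\lambda^2$ elsewhere. Let
\[
v=e^{\tau(\varphi-\varphi(R))}\,\zeta u .
\]
The exponential factor is bounded above on the support of $\zeta$ and bounded below on $\Gamma$. It is at most $e^{-\tau}$ where $r\le9$. Consequently
\begin{align*}
\|(S+J)v\|&\le C\big(\|F\|+\lambda^2\|u\|_{L^2(\omega_R)}+\lambda\|\nabla u\|_{L^2(\omega_{R+1/\lambda})}+e^{-\tau}\|u\|_{H^1}\big)\\
&\le C\big(\|F\|+\lambda^2\|u\|_{L^2(\omega_R)}+\lambda e^{-\kappa\lambda}\|u\|\big),
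\end{align*}
where the second line uses \eqref{cacc} twice.

The function $v$ vanishes for $r\ge R+2/\lambda$. The Poincar\'e inequality along the gradient lines of $r$, followed by \eqref{carl}, gives
\[
\|u\|_{L^2(\Gamma)}\le C\lambda^{-1}\|\nabla r\cdot\nabla v\|\le C\big(\|u\|_{L^2(\omega_R)}+\lambda^{-2}\|F\|+\lambda^{-1}e^{-\kappa\lambda}\|u\|\big).
\]
Finally, apply \eqref{cacc} with $\eta=1$ on $\omega_R$ and $\eta=0$ outside $\omega_{R-1/\lambda}$. This proves \eqref{bernR}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
(i) Let $U(s)=e^{s\cA}w$ and $W(s)=T(s)w$. Then $(U-W)'=\cA(U-W)+\cC^*\cC W$, so
\[
0\le\tfrac12\|U(t)-W(t)\|^2=\int_0^t\operatorname{Re}\langle\cC W,\cC U-\cC W\rangle\,ds .
\]
It follows that $\int_0^t\|\cC W\|^2\le\int_0^t\|\cC U\|^2$. We conclude with the energy identity $\|w\|^2-\|W(t)\|^2=2\int_0^t\|\cC W\|^2$.

(ii) The first inequality follows from (i). For the second, let $w\in D(\cA)$ and $\Lambda\ge1$. Put $\eta(s)=(1-|2s/t-1|)_+$ and $Y(s)=\eta(s)T(s)w$, extended by zero. Then $Y'-\cA_dY=\eta'T(\cdot)w$. We apply Plancherel's theorem, using this equation for frequencies in $[-\Lambda,\Lambda]$ and the derivative $Y'$ for the others:
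\begin{align*}
\|\eta\|_{L^2}\|T(t)w\|\le\|Y\|_{L^2}&\le(\cR(\Lambda)-1)\|\eta'\|_{L^2}\|w\|+\Lambda^{-1}\|Y'\|_{L^2}\\
&\le\cR(\Lambda)\|\eta'\|_{L^2}\|w\|+\Lambda^{-1}\|\eta\|_{L^2}\|\cA_dw\| .
\end{align*}
Since $\|\eta'\|_{L^2}/\|\eta\|_{L^2}=\sqrt{12}/t$, this gives
\begin{equation}\label{tent}
\|T(t)w\|\le\frac{4\cR(\Lambda)}t\|w\|+\frac1\Lambda\|\cA_dw\| .
\end{equation}
Now let $\|w\|=1$ and $\mu(w)\le\mu$. Let $w'$ be the spectral projection of $w$ onto $\{|\cA|\le16\mu\}$. Then $\|w-w'\|\le1/4$ and $\|\cA_dw'\|\le17\mu$. Apply \eqref{tent} to $w'$ with $\Lambda=100\mu$ and $t=20\cR(\Lambda)$. We get $\|T(t)w\|\le0.25+0.2+0.17<2^{-1/2}$.

(iii) If $(i\lambda-\cA_d)w=F$, then $\|\cC w\|^2\le\|F\|\|w\|$. Regarding $b-b_1$ as a source term gives
\[
\|w\|\le\cR_1(|\lambda|)\big(\|F\|+\|b\|_\infty^{1/2}\|\cC w\|\big).
\]
Hence $\|w\|\le C\cR_1(|\lambda|)^2\|F\|$. As $\cA_d$ has compact resolvent, this proves the assertion.
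\end{proof}

\end{document}
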